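# Diffusion Copulas: When Ranks Are as Informative as Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional diffusion with constant diffusion matrix whose coordinates are observed through unknown strictly increasing transformations, over $n$ intervals of length $\Delta=n^{-\gamma}$. The correlation matrix is unknown, and the drift ranges over a nonparametric class of Lipschitz, mean-reverting functions. For $1/2<\gamma\le1$, we show that the coordinatewise ranks are asymptotically equivalent, in Le Cam's sense, to the latent sample standardized in location and scale. The equivalence is obtained by drawing a Gaussian random walk conditioned on the observed ranks. For $0<\gamma<1/2$ it fails, provided the constant defining the class is large enough. For $1/2<\gamma<1$, we obtain semiparametrically efficient estimators of regular parametric drifts and of the correlations. In that range we also estimate the transformations on compact sets at rate $n^{-1/2}$, up to logarithms and an additive constant, without any smoothness assumption.

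## 1 Introduction

The marginal distributions of interest rates and volatility indices are hard to fit with tractable diffusion models. Copula models deal with this by treating the data as an unknown monotone transformation of a simpler latent process. Bu, Hadri and Kristensen (2020, henceforth BHK) took that process to be a scalar diffusion, the underlying parametric diffusion (UPD). They characterized identification and derived limit theory at a fixed sampling interval.

A basic question about such a model is how much information is lost by not knowing the transformation. BHK left the high-frequency theory open. They argued informally that diffusion parameters lose their usual fast convergence rate, and they listed multivariate models as a topic for future work.

We here answer the question in any dimension, for latent diffusions with a constant diffusion matrix. In one dimension this restriction is only a normalization. If $n\Delta^2$ tends to zero fast enough, *unknown monotone transformations cost no more than unknown affine ones*. From the ranks alone one can simulate a sample whose law is close in total variation to that of the standardized latent sample. Any procedure that is invariant to location and scale can be run on the simulated sample with the same asymptotic behaviour. The simulation uses neither the drift nor a bandwidth.

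Our basic bound holds in finite samples and does not require stationarity or reversibility. Over a class of Lipschitz, mean-reverting drifts it gives equivalence when $\Delta=n^{-\gamma}$ with $1/2<\gamma\le1$. We also show that the exponent $1/2$ is sharp. Below it, there are pairs of such drifts that the standardized levels separate and the ranks do not.

For $1/2<\gamma<1$ we derive two consequences. First, in regular parametric models we obtain efficient estimators, with rate $\sqrt{n\Delta}$ for the drift and rate $\sqrt n$ for the correlations. This confirms the suggestion of BHK for such scalar models, and shows that the fast rate survives for cross-sectional dependence. Second, the transformations can be estimated at nearly rate $\sqrt n$. The nonparametric component is therefore learned faster than the drift parameters.

Section 2 presents the model and related work. Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. Proofs and lemmas are in the Appendices.

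## 2 Multivariate Copula-Based Diffusion Models

### 2.1 Framework

We observe $Y_{i\Delta}$, $i=0,\dots,n$, where
$$
Y^a_t=V_a(X^a_t),\quad a=1,\dots,d,\qquad dX_t=b(X_t)\,dt+dW_t. \tag{2.1}
$$
The time span is $T=n\Delta$. We take $T\ge1$ and $n\ge3$ throughout.

**Assumption 2.1.** $W$ is a Brownian motion, independent of $X_0$, whose covariance $\Sigma$ is a nonsingular correlation matrix. The drift is continuously differentiable on an open state space that $X$ never leaves.

**Assumption 2.2.** Each $V_a$ is strictly increasing, with inverse $U_a$ on its range.

For $d=1$, the Lamperti transform brings every UPD of BHK into this form. For $d>1$, a constant diffusion matrix is a real restriction.

Let $R$ collect the $d$ rank vectors of the observed series. These are also the ranks of the latent series. Define the *standardized latent sample* $Z$ by
$$
Z_i^a=\frac{X^a_{i\Delta}-X^a_0}{\hat s_a},\qquad \hat s_a^2=\frac1T\sum_{i=1}^n\big(X^a_{i\Delta}-X^a_{(i-1)\Delta}\big)^2. \tag{2.2}
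$$
Thus $R$ is the maximal invariant under increasing transformations of the coordinates, and $Z$ is the maximal invariant under increasing affine ones. In particular, $R$ is a function of $Z$.

For uniform results we use the class $\mathcal P(K)$ of triples $(b,\Sigma,X_0)$, with state space $\mathbb R^d$ and $X_0$ nonrandom, that satisfy two conditions:

1. $|b(0)|$, $\sup_x\|\nabla b(x)\|$, $\|\Sigma^{-1}\|$ and $|X_0|$ are at most $K$.
2. For some symmetric $A$ with eigenvalues in $[1/K,K]$, we have $b(x)^\top Ax\le-|x|/K$ whenever $|x|\ge K$.

### 2.2 Examples of UPDs

**Example 1: Ornstein–Uhlenbeck (OU) model.** Let $b(x)=-\Gamma x$. If the eigenvalues of $\Gamma$ have positive real parts, the Lyapunov equation shows that the model belongs to some $\mathcal P(K)$. Cointegrated systems, in which $\Gamma$ is singular, satisfy Assumption 2.1 only.

**Example 2: Cox–Ingersoll–Ross (CIR) model.** After the Lamperti transform, $b(x)=(\beta-\frac12)/x-\kappa x/2$ on $(0,\infty)$, with $\beta\ge1$. This satisfies Assumption 2.1 but lies outside $\mathcal P(K)$.

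### 2.3 Related Literature

Chen and Fan (2006) and Chen, Wu and Yi (2009) estimate stationary scalar copula models at a fixed sampling interval. For independent Gaussian vectors, Klaassen and Wellner (1997) and Hoff, Niu and Wellner (2014) relate the efficiency bound under unknown margins to the bound under unknown variances. These are the closest precedents for our comparison of monotone and affine transformations. They concern local inference on finitely many parameters, whereas our comparison is global and nonparametric.

Le Cam equivalence for directly observed diffusions is studied by Dalalyan and Reiß (2007) and Genon-Catalot and Larédo (2014). Rank tests for integrated series go back to Granger and Hallman (1991) and Breitung and Gouriéroux (1997). The point-optimal tests of Zhou, van den Akker and Werker (2019) use ranks of increments, which are not invariant in (2.1).

Replacing data by Gaussian draws with the same ranks is an idea of Bell and Doksum (1965), and it underlies the sampler of Hoff (2007). Our proofs use gaps between order statistics and their crossing counts, as in Denoncourt (2019). The variance inequality in Lemma B.1 refines that of Brascamp and Lieb (1976) by keeping the diagonal terms in Bochner's formula. This device is used by Helffer (1998) and Barthe and Cordero-Erausquin (2013). Related inequalities on orthants are due to Klartag (2013) and Kolesnikov and Milman (2016).

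## 3 Estimation

All our estimators are computed from one imputed sample, constructed in three steps.

1. Compute the rank-based pilot
$$
\hat\Sigma_{aa'}=\sin\Big(\frac{\pi}{2n}\sum_{i=1}^n\operatorname{sgn}\big(Y^a_{i\Delta}-Y^a_{(i-1)\Delta}\big)\operatorname{sgn}\big(Y^{a'}_{i\Delta}-Y^{a'}_{(i-1)\Delta}\big)\Big).
$$
Replace it by the identity if it is not positive definite.
2. Draw a random walk with $n$ independent $N(0,\Delta\hat\Sigma)$ steps, conditioned to have ranks $R$.
3. Standardize the draw as in (2.2), and call the result $Z^*$.

The law in the second step is a Gaussian restricted to a polyhedral cone, so samplers for log-concave laws apply.

To estimate the transformations, set $\hat U_a(y)=Z_i^{*a}$, where $Y^a_{i\Delta}$ is the largest observation not exceeding $y$. If there is none, use the smallest observation.

To estimate the correlations, set
$$
\tilde\Sigma=T^{-1}\sum_i(Z_i^*-Z^*_{i-1})(Z_i^*-Z^*_{i-1})^\top .
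$$
For a parametric drift $b(x;\theta)$, let $(\tilde\theta,\tilde m)$ minimize
$$
\sum_{i=1}^n\Big|\tilde\Sigma^{-1/2}\big\{Z_i^*-Z_{i-1}^*-\Delta\, b(Z^*_{i-1}-\bar Z^*+m;\theta)\big\}\Big|^2 \tag{3.1}
$$
over $\Theta\times\mathcal M$. Here $\bar Z^*$ is the sample mean, and $\mathcal M$ is a compact set whose interior contains the invariant mean of $X$.

## 4 Asymptotic Theory

### 4.1 Information in the Ranks

Write $d_{TV}$ for the total variation distance between laws, normalized to lie in $[0,1]$.

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold with $\|\Sigma^{-1}\|\le K$, and let $M\ge1$. Let $\mathcal D$ be an open set of diameter at most $M$ on which $b$ agrees with some $\bar b\in C^1(\mathbb R^d;\mathbb R^d)$ satisfying $|\bar b|\le M$ and $\|\nabla\bar b\|\le M$. Then*
$$
d_{TV}(Z,Z^*)\le3\Pr(X_t\notin\mathcal D\text{ for some }t\le T)+C(M\log n)^C(n\Delta^2)^{1/10},
$$
*where $C$ depends only on $d$ and $K$.*

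For fixed $T$, letting $\mathcal D$ exhaust the state space gives $d_{TV}(Z,Z^*)\to0$ under Assumptions 2.1–2.2 alone. This covers the CIR and cointegrated examples. Our main interest is in growing spans. Define
$$
\mathfrak d_n=\inf_{\mathcal K}\ \sup_{\mathcal P(K)}\ d_{TV}\big(Z,\mathcal K(R)\big),
$$
where $\mathcal K$ ranges over all Markov kernels. Since $R$ is a function of $Z$, this is the Le Cam distance between observing $R$ and observing $Z$.

**Theorem 4.2.**

*(i) There is $C=C(d,K)$ such that $\sup_{\mathcal P(K)}d_{TV}(Z,Z^*)\to0$, and hence $\mathfrak d_n\to0$, whenever $n\Delta^2(\log n)^C\to0$. This includes $\Delta=n^{-\gamma}$ with $1/2<\gamma\le1$.*

*(ii) There is $K_0(d)$ such that, if $K\ge K_0(d)$ and $\Delta=n^{-\gamma}$ with $0<\gamma<1/2$, then $\liminf\mathfrak d_n\ge1/2$.*

Part (ii) rests on drifts that oscillate on a scale finer than one sampling step. They leave a ripple in the marginal density. The levels reveal the ripple, but a monotone transformation removes it.

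### 4.2 Estimation of Parametric Component

**Assumption 4.1.**

(i) $\Theta$ is compact and $\theta_0$ is interior. The triple $(b(\cdot;\theta),\Sigma,X_0)$ lies in $\mathcal P(K)$ for all $\theta\in\Theta$ and all $(\Sigma,X_0)$ near their true values.

(ii) $b$ is three times continuously differentiable in $(x,\theta)$, with derivatives of polynomial growth in $x$, uniformly on a neighbourhood of $\Theta$.

(iii) $b(\cdot+u;\theta)=b(\cdot;\theta_0)$ only if $(\theta,u)=(\theta_0,0)$.

(iv) With $B=(\partial_\theta b,\partial_xb)(\cdot;\theta_0)$, the matrix $J=E[B(X)^\top\Sigma^{-1}B(X)]$ is nonsingular. The expectation is under the invariant law.

Part (iii) is the multivariate form of the first identification scheme of BHK. Partition $J$ according to $(\theta,u)$ and put $J_*=J_{\theta\theta}-J_{\theta u}J_{uu}^{-1}J_{u\theta}$.

**Theorem 4.3.** *Let Assumptions 2.1–2.2 and 4.1 hold, and let $\Delta=n^{-\gamma}$ with $1/2<\gamma<1$. Then*
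$$
\sqrt T(\tilde\theta-\theta_0)\to^dN(0,J_*^{-1}).
$$
*Jointly and independently, $\sqrt n(\tilde\Sigma-\Sigma)$ has the same limit as for the sample correlation matrix of $n$ independent $N(0,\Sigma)$ vectors. The estimators are regular, and they attain the convolution bound of the submodel in which every $V_a$ is affine.*

**Example 1 (continued).** In the stable OU model $J_{\theta u}=0$. Hence $\Gamma$ is estimated as precisely as if $X$ were observed. For $d=1$ and $\Gamma=\kappa$, the limit is $N(0,2\kappa)$.

### 4.3 Estimation of Transformations

**Theorem 4.4.** *Fix a model in $\mathcal P(K)$ and a compact interval $I$. Let Assumption 2.2 hold, and let $\Delta=n^{-\gamma}$ with $1/2<\gamma<1$. There is $C$ such that, for each $a$ and with probability tending to one,*
$$
\sup_{y,y'\in V_a(I)}\big|\hat U_a(y)-\hat U_a(y')-\{U_a(y)-U_a(y')\}\big|\le\frac{(\log n)^C}{\sqrt n}.
$$
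*This probability does not depend on the transformations.*

## 5 Conclusion

For Lipschitz, mean-reverting diffusions with constant diffusion matrix, $\Delta=n^{-1/2}$ is the threshold for ranks to carry all the information in the standardized levels. With faster sampling, one imputation reduces inference under unknown monotone transformations to inference under unknown location and scale.

We have not settled the boundary case $\gamma=1/2$, nor the threshold for singular drifts such as the CIR drift. We also make no claim about the high-frequency behaviour of the two particular estimators proposed by BHK. State-dependent correlations and jumps remain open.

## A Proofs

**Notation.** Put
$$
\varepsilon=\sqrt\Delta,\qquad \alpha=n\Delta^2=T\Delta,\qquad \Lambda=M\log n,\qquad P=\Sigma^{-1}.
$$
Positive constants $c,C$ depend only on $d$ and $K$, and also on the model when it is held fixed. We write $f\lesssim g$ for $f\le C\Lambda^Cg$.

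Theorem 4.1 is trivial unless $\alpha\le(2\Lambda)^{-C_0}$, where $C_0$ may be taken as large as we wish, so we assume this. Since $1/n\le\Delta\le\alpha$, it follows that $n$ is large and that every quantity $\lesssim\varepsilon$ is small.

Consider the Euler chain
$$
x_0=X_0,\qquad \delta_i=x_i-x_{i-1}=\Delta\bar b(x_{i-1})+\varepsilon\xi_i,
$$
with independent $\xi_i\sim N(0,\Sigma)$. For a coordinate $a$ and a level $z$, set
$$
\chi_i=1\{x_i^a>z\},\quad \sigma_i=\chi_i-\chi_{i-1},\quad N(z)=\sum_{i=1}^n|\sigma_i|,\quad L(z)=\sum_{i=1}^n\sigma_i\delta_i^a .
$$
Thus $N(z)$ counts the steps that cross $z$, and $L(z)$ is their total length. Put $\zeta_i=\xi_i-\Sigma_{\cdot a}\xi_i^a$, which is independent of $\xi_i^a$.

Each coordinate has $n$ gaps between consecutive order statistics. We index all $dn$ gaps by $k$ and denote their lengths by $g_k$. A subscript $k$ on the quantities above means evaluation at a level inside gap $k$, in the coordinate $a$ to which that gap belongs. The variables $\chi_{ik}$, $\sigma_{ik}$ and $N_k\ge1$ are functions of $R$, and so is
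$$
\varrho=\sum_kN_k^{-2}.
$$
Summing over the gaps of coordinate $a$,
$$
x_i^a-x_0^a=\sum_k(\chi_{ik}-\chi_{0k})g_k,\qquad \delta_i^a=\sum_k\sigma_{ik}g_k. \tag{A.1}
$$
Given $R$ and $x_0$, this is a linear parametrization of the possible paths by $g\in(0,\infty)^{dn}$.

### Proof of Theorem 4.1

*Step 1: reduction to the Euler chain.* Let $p_{\mathcal D}$ be the exit probability in the theorem. The process $X$ agrees with the diffusion $\bar X$ with drift $\bar b$ until it leaves $\mathcal D$. By Girsanov's theorem, the relative entropy of $\bar X$ with respect to the continuous Euler scheme is
$$
\tfrac12E\int_0^T\big|P^{1/2}\{\bar b(\bar X_t)-\bar b(\bar X_{\Delta\lfloor t/\Delta\rfloor})\}\big|^2dt\lesssim\alpha .
$$
By Pinsker's inequality, the latent sample and the Euler chain are within $p_{\mathcal D}+C\Lambda^C\sqrt\alpha$ in total variation. Replacing one by the other changes $d_{TV}(Z,Z^*)$ by at most twice that amount. The same amount bounds the probability that the event
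$$
G'=\{\max_{i\le n}|x_i-x_0|\le M\}
$$
fails. From now on we work with the Euler chain. We condition on $x_0$ and average over it at the end.

*Step 2: a Gaussian reference law.* Let $E_0$ be the event that $\varrho\le\alpha^{-1/10}$ and that $\hat\Sigma$ satisfies the bound in Lemma B.2(a). This event depends only on $R$.

On $E_0$ there is a positive diagonal matrix $D$ such that $P'=D\hat\Sigma^{-1}D$ satisfies
$$
(P'\Sigma)_{aa}=1\ \text{ for all }a,\qquad \|P'-P\|\lesssim\varepsilon. \tag{A.2}
$$
Indeed, the equations hold at $(D,\hat\Sigma)=(I,\Sigma)$. Their Jacobian in $D$ at that point is $I+P\circ\Sigma\succeq I$, where $\circ$ is the entrywise product. The implicit function theorem therefore applies, uniformly over the compact set of admissible $\Sigma$.

Let $\mu$ be the conditional law of $g$ given $R$. Let $\nu$ be the corresponding law for a driftless walk with step covariance $\Delta(P')^{-1}$. Its density on the orthant is proportional to $\exp(-g^\top Hg/2)$, where
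$$
g^\top Hg=\Delta^{-1}\sum_i\delta_i^\top P'\delta_i .
$$
Standardization removes $D$. Hence, given $R$, standardizing a draw from $\nu$ yields $Z^*$, while standardizing a draw from $\mu$ yields $Z$.

Put $q=d\mu/d\nu$ and $S=\nabla\log q$. With $\Omega$ as in Lemma B.1, put $Q=S^\top(H+\Omega)^{-1}S$. Applying that lemma to $\sqrt q$ gives
$$
d_{TV}(\mu,\nu)^2\le1-(E_\nu\sqrt q)^2=\operatorname{Var}_\nu\sqrt q\le\tfrac14E_\mu Q. \tag{A.3}
$$
The last expectation is under the law of the Euler chain, so Lemma B.2 can be used to bound it.

*Step 3: bounds on $\Omega$ and $S$.* Work on $E_0\cap G$, with $G$ from Lemma B.2. For each gap,
$$
\sum_i\sigma_{ik}\delta_i=\Sigma_{\cdot a}L_k+r_k,\qquad |r_k|\lesssim\varepsilon\sqrt{N_k}+\Delta N_k,
$$
by part (b) of that lemma. By (A.1) and (A.2), the quantity $\lambda_k=(Hg)_k-H_{kk}g_k$ satisfies
$$
\Delta\lambda_k=L_k+(P'r_k)_a-P'_{aa}N_kg_k .
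$$
Call gap $k$ *thick* if $N_k\ge\Lambda^{C_1}$, and *thin* otherwise. For large enough $C_1$, Lemma B.2(c) gives $\Delta\lambda_k\ge c\varepsilon N_k$ on thick gaps. Thus
$$
\Omega_{kk}\ge cN_k^2/\Delta\quad\text{for every thick gap.} \tag{A.4}
$$

Up to an additive constant,
$$
\log q=\sum_i\Big\{\frac{\delta_i^\top(P'-P)\delta_i}{2\Delta}+\bar b(x_{i-1})^\top P\delta_i-\frac\Delta2\,\bar b(x_{i-1})^\top P\,\bar b(x_{i-1})\Big\}.
$$
Differentiate using (A.1). The term in $L_k$ vanishes because $((P'-P)\Sigma)_{aa}=0$, which leaves
$$
S_k=\frac{((P'-P)r_k)_a}{\Delta}+\sum_i\sigma_{ik}\big(P\bar b(x_{i-1})\big)_a+\varepsilon\sum_i(\chi_{i-1,k}-\chi_{0k})\,\partial_a\bar b(x_{i-1})^\top P\xi_i .
$$
By (A.2) and Lemma B.2(b) and (e),
$$
|S_k|\lesssim\sqrt{N_k}+\varepsilon N_k+\sqrt T. \tag{A.5}
$$

*Step 4: a bound on $Q$.* We have $Q=\sup_v(S^\top v)^2/\mathcal E(v)$, where $\mathcal E(v)=v^\top(H+\Omega)v$. Given $v$, define $h_i^a=\sum_k\chi_{ik}v_k$, summing over the gaps of coordinate $a$. Then $v_k$ is the difference of $h^a$ between the two observations that bound gap $k$. By (A.4),
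$$
\mathcal E(v)\ge\frac c\Delta\Big\{\sum_{a,i}(h_i^a-h_{i-1}^a)^2+\sum_{k\text{ thick}}N_k^2v_k^2\Big\}. \tag{A.6}
$$
For the thick gaps, Cauchy–Schwarz and (A.5) give
$$
\frac{(\sum_{\text{thick}}S_kv_k)^2}{\mathcal E(v)}\le C\Delta\sum_k\frac{S_k^2}{N_k^2}\lesssim\Delta\sum_k\frac1{N_k}+n\Delta^2+\Delta T\varrho\lesssim\sqrt{\alpha\varrho}+\alpha+\alpha\varrho .
$$

Now fix a coordinate with $t$ thin gaps, and note that $t\lesssim\varrho$. Regard its $n+1$ observations as vertices and its thick gaps as edges. This forest has $t+1$ components. The time steps $\{i-1,i\}$ connect all the vertices, so adding $t$ of them produces a spanning tree. The endpoints of any thin gap are joined by a path in this tree. Cauchy–Schwarz along that path, together with (A.6), gives
$$
v_k^2\le C\Delta(t+\varrho)\,\mathcal E(v).
$$
On thin gaps $|S_k|\lesssim\sqrt T$. Hence $(\sum_{\text{thin}}S_kv_k)^2\lesssim\alpha\varrho^3\mathcal E(v)$. Altogether,
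$$
Q\lesssim\sqrt\alpha\,(1+\varrho)^3\lesssim\alpha^{1/5}\quad\text{on }E_0\cap G .
$$

On $E_0\setminus G$ we use only the first sum in (A.6), which remains a valid lower bound. It gives
$$
(h_i^a-h_j^a)^2\le Cn\,\mathcal E(v)\quad\text{for all }a,i,j. \tag{A.7}
$$
Also $|S_k|\lesssim\sum_i(1+|\xi_i|)$ on $E_0$. Therefore $\|1_{E_0}Q\|_{L^2}\lesssim n^5$. Since $\Pr(G^c)\le n^{-16}$, we conclude that
$$
E[1_{E_0}Q]\lesssim\alpha^{1/5}. \tag{A.8}
$$

*Step 5: conclusion.* By Lemma B.3 and Markov's inequality,
$$
\Pr(E_0^c)\le\Pr(G'^c)+C\Lambda^C\alpha^{1/10}.
$$
By (A.3), the distance between $Z$ and $Z^*$ for the Euler chain is at most $\Pr(E_0^c)+\frac12(E[1_{E_0}Q])^{1/2}$. Combining this with (A.8) and Step 1 proves the theorem. ∎

### Proof of Theorem 4.2

*Part (i).* Let $\varphi(x)=\exp(c\sqrt{1+x^\top Ax})$, and let $\mathcal A$ be the generator of $X$. For small $c$, the drift condition gives $\mathcal A\varphi\le C-c'\varphi$ with $c'>0$, uniformly over $\mathcal P(K)$. By Dynkin's formula, $X$ leaves a ball of radius $C\log n$ before time $T$ with probability at most $C(1+T)/n^2$. Take this ball as $\mathcal D$, and multiply $b$ by a smooth cutoff to obtain $\bar b$. Theorem 4.1 applies with $M=C\log n$ and gives the claim.

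We record a consequence for later use. The same Lyapunov inequality gives bounded exponential moments and exponential ergodicity (Meyn and Tweedie, 1993, Theorem 6.1). By ellipticity, the invariant law has a continuous positive density. Hence, if $T\to\infty$ and $\Delta\le1$,
$$
\frac1n\sum_if(X_{i\Delta})\to^PE f(X) \tag{A.9}
$$
for every measurable $f$ of polynomial growth.

*Part (ii).* In this part, $\lesssim$ hides powers of $\log n$, and "negligible" means smaller than every power of $1/n$. We construct two scalar models whose ranks have total variation distance tending to zero, but which a test based on $Z$ separates. The triangle inequality then gives $\liminf\mathfrak d_n\ge1/2$. For $d>1$, append independent copies of the first model to both.

*Construction.* Let $b_0$ be smooth, zero on $[-3,3]$, and equal to $-\operatorname{sgn}x$ for $|x|\ge4$. Let $X^0$ have drift $b_0$ and start at zero. Fix a smooth nonzero function $h$ supported in $[1/2,1]$, and set
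$$
\eta=n^{-1/4+(1-2\gamma)/16},\qquad w(x)=h(x)\cos(x/\eta),\qquad \psi=-\eta^4w,\qquad m=1+\psi''.
$$
Then $\psi^{(j)}=O(\eta^{4-j})$ for $j\le4$, and $m=1+\eta^2w+O(\eta^3)$. Each of
$$
\eta/\varepsilon,\qquad n\eta^6/\Delta,\qquad n^{-1/2}/\eta^2 \tag{A.10}
$$
is a negative power of $n$.

Let $\tilde X$ start at zero and have generator $(2m)^{-1}\partial^2+b_0\partial$. Define the increasing maps
$$
\ell(x)=\int_0^x\sqrt m,\qquad F(x)=\int_0^xm .
$$
Both equal $x+O(\eta^3)$. The process $X^1=\ell(\tilde X)$ has unit diffusion coefficient and drift $\{b_0+m'/(4m^{3/2})\}\circ\ell^{-1}$. This drift is Lipschitz uniformly in $n$. Thus both models lie in $\mathcal P(K_0)$ for large $n$ and a suitable $K_0$.

*The ranks do not separate the models.* Since $X^1$ and $F(\tilde X)$ have the same ranks, it suffices to compare the transition laws of $F(\tilde X)$ and $X^0$.

A step that starts outside $[-2,2]$ reaches $[-3/2,3/2]$ with negligible probability, so there the two transition laws differ negligibly. A step that starts inside $[-2,2]$ leaves $[-3,3]$ with negligible probability, so there we may drop $b_0$.

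Let $p(x,y)$ be the time-$\Delta$ density, with respect to $m(y)dy$, for the generator $(2m)^{-1}\partial^2$. Let $\phi_\Delta$ be the $N(0,\Delta)$ density. We claim that, for $r=|x-y|\le\varepsilon\log n$,
$$
|p(x,y)-\phi_\Delta(r)|\lesssim\frac{\eta^3}{\varepsilon}\cdot\frac1\varepsilon\,e^{-0.4r^2/\Delta}. \tag{A.11}
$$

For $\operatorname{Re}k>0$, let $\tilde{\mathcal G}_k$ be the kernel of $(\frac12k^2m-\frac12\partial^2)^{-1}$. When $m=1$ this kernel is $\mathcal G_k=k^{-1}e^{-kr}$. Laplace inversion along $k=k_0+is$, with $k_0=1/\varepsilon+0.9r/\Delta$, gives
$$
p(x,y)-\phi_\Delta(r)=\frac1{2\pi}\int_{\mathbb R}e^{k^2\Delta/2}\,k\,(\tilde{\mathcal G}_k-\mathcal G_k)(x,y)\,ds .
$$
For $|s|\le\varepsilon^{-1}\log^2n$, expand
$$
\tilde{\mathcal G}_k=\sum_{j\ge0}(-k^2/2)^j\,\mathcal G_k(\psi''\mathcal G_k)^j .
$$
Because $\int e^{-k_0|x-z|-0.9k_0|z-y|}dz\le20k_0^{-1}e^{-0.9k_0r}$, the $j$th term has modulus at most
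$$
|k|^{-1}(C\eta^2|k|/k_0)^je^{-0.9k_0r}.
$$
In the term $j=1$, one integration by parts replaces $\psi''$ by $\psi'$ and gives the bound $C\eta^3(|k|/k_0)e^{-0.9k_0r}$. Therefore
$$
|k(\tilde{\mathcal G}_k-\mathcal G_k)|\lesssim(\eta^3/\varepsilon)\,e^{-0.9k_0r}.
$$
Moreover,
$$
|e^{k^2\Delta/2}|\,e^{-0.9k_0r}=\exp\big(\tfrac12-0.405\,r^2/\Delta-s^2\Delta/2\big).
$$
This range of $s$ thus contributes at most the right side of (A.11).

For the remaining $s$, note that $k^2/2$ has distance at least $1/2$ from $(-\infty,0]$. The spectral theorem gives
$$
|\tilde{\mathcal G}_k(x,y)|\le C(1+|k|^2)\sup_z\tilde{\mathcal G}_1(z,z),
$$
and the series at $k=1$ bounds the supremum by a constant. These $s$ contribute $O(e^{-c\log^4n})$, which proves (A.11).

The Lebesgue transition density of $F(\tilde X)$ from $F(x)$ to $F(y)$ is $p(x,y)$. Since $F(x)-x=O(\eta^3)$, (A.11) remains valid with $\phi_\Delta(F(y)-F(x))$ in place of $\phi_\Delta(r)$. Steps longer than $\varepsilon\log n$ have negligible probability under both laws. Squaring (A.11), dividing by the Gaussian density and integrating shows that the squared Hellinger distance per step is $\lesssim\eta^6/\Delta$, uniformly in the starting point. For the whole sample it is $\lesssim n\eta^6/\Delta$, which tends to zero by (A.10).

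*The standardized levels separate the models.* Consider
$$
\mathcal T=\sup_{3/4\le s\le3/2}\Big|\frac1n\sum_{i=1}^nw(sZ_i)\Big|.
$$
Under both models $\hat s\to^P1$.

Under $X^0$, the conditional mean of $w(sX^0_{i\Delta})$ given the past is negligible, uniformly in $s\in[2/3,2]$. This follows by repeated integration by parts against $\phi_\Delta$, since each integration gains a factor $\eta/\varepsilon$. Azuma's inequality on a polynomially fine grid of $s$ gives $\mathcal T=O_P(n^{-1/2}\log n)=o_P(\eta^2)$.

Under $X^1$, (A.11) shows that the conditional mean of $w(X^1_{i\Delta})$ given $\tilde X_{(i-1)\Delta}=x$ equals
$$
\int w(z)\,\phi_\Delta(z-x)\{1+\tfrac12\eta^2w(z)\}\,dz+o(\eta^2)=\tfrac14\eta^2h(x)^2+o(\eta^2),
$$
uniformly in $x$. By (A.9) for $X^0$ and the comparison just proved, $n^{-1}\sum_ih(\tilde X_{i\Delta})^2$ converges in probability to a positive constant. Taking $s=\hat s$ and using Azuma's inequality, we get $\mathcal T\ge c\eta^2$ with probability tending to one. ∎

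### Proof of Theorem 4.3

By Theorem 4.2(i) we may replace $Z^*$ by $Z$. By Step 1 above we may then replace the latent sample by the Euler chain, which inherits (A.9). Both replacements are uniform over the model. What remains is a Gaussian nonlinear regression, which we treat as in Yoshida (1992).

The matrix $\tilde\Sigma$ differs from the sample correlation matrix of the $\xi_i$ by $O_P(\Delta+\varepsilon n^{-1/2})=o_P(n^{-1/2})$. Likewise $\hat s_a=1+O_P(n^{-1/2})$.

Reparametrize (3.1) by $u=m-\bar x/\hat s$, with coordinatewise division. Drop the term free of $(\theta,u)$ and divide by $n\Delta^2$. The result is a smooth function of $(\theta,u,\hat s,\tilde\Sigma)$. This function and its first two derivatives converge uniformly on compact sets. For the averages this follows from (A.9). For the martingale terms it follows from Burkholder's and Sobolev's inequalities, after stopping when the relevant empirical moments exceed a large constant.

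At $(\hat s,\tilde\Sigma)=(1,\Sigma)$, the limit is a constant plus
$$
E\big|P^{1/2}\{b(X+u;\theta)-b(X;\theta_0)\}\big|^2 .
$$
By Assumption 4.1(iii), its unique minimizer is $(\theta_0,0)$, so the estimator is consistent. The errors in $\hat s$ and $\tilde\Sigma$ change the gradient by $O_P(n^{-1/2})=o_P(T^{-1/2})$. A Taylor expansion therefore gives
$$
\sqrt T\begin{pmatrix}\tilde\theta-\theta_0\\ \tilde u\end{pmatrix}=J^{-1}\frac1{\sqrt n}\sum_iB(x_{i-1})^\top P\xi_i+o_P(1).
$$
The martingale central limit theorem applies jointly to this sum and to $n^{-1/2}\sum_i(\xi_i\xi_i^\top-\Sigma)$. The limits are independent because third Gaussian moments vanish. This proves the stated limit laws.

For efficiency, take $V_a(x)=s_a(x-u_a)$, with $X_0$ adjusted so that $Y_0$ is fixed. Expanding the Gaussian Euler likelihood shows that this submodel is locally asymptotically normal, as in Gobet (2002). The rate is $\sqrt T$ for $(\theta,u)$ and $\sqrt n$ for $(\Sigma,s)$. The information is block diagonal, and its blocks are $J$ and the information of an unrestricted Gaussian covariance matrix. The central sequence is a linear function of the two sums above.

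Our expansions are therefore the efficient ones in this submodel, and they are regular by Le Cam's third lemma. The laws of our estimators do not depend on the transformations, so regularity extends to the full model. ∎

### Proof of Theorem 4.4

We again use the Euler chain, with $M=C\log n$. For every level $z$,
$$
\sum_i|\sigma_i|\,|x_i^a-z|=(x_n^a-z)^+-(x_0^a-z)^+-\sum_i\chi_{i-1}\delta_i^a .
$$
By (A.9) and monotone bracketing, $n^{-1}\sum_i\chi_{i-1}b_a(x_{i-1})$ converges in probability, uniformly in $z$, to $E[1\{X^a>z\}b_a(X)]$. The identity $E[\mathcal A\varphi(X)]=0$, applied to functions of the $a$th coordinate, shows that this limit is minus one half of the marginal density at $z$. That density is bounded below on compact sets.

By Lemma B.2(b), the right side of the display is therefore at least $cT$ on a neighbourhood of $I$, with probability tending to one. The left side is $\lesssim\varepsilon N(z)$. Hence $I$ lies inside the sample range, and every gap meeting $I$ satisfies
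$$
N_k\ge T/(\varepsilon\Lambda^{C}). \tag{A.12}
$$
Such gaps are thick, and by Lemma B.2(c) their length is $\lesssim1/n$.

By (A.8) and Markov's inequality, with probability tending to one the ranks are such that $E_0$ holds, $E_\mu Q=o(1)$ and $\mu(G^c)\le n^{-2}$. Fix such ranks. Let $f$ be the total length of a run of consecutive gaps that all satisfy (A.12). Using (A.4) on $G$ and (A.7) off $G$,
$$
s^2:=E_\mu\big[\nabla f^\top(H+\Omega)^{-1}\nabla f\big]\lesssim1/n .
$$
Apply Lemma B.1 to the real and imaginary parts of $e^{itf}\sqrt q$. This gives
$$
1-|E_\nu e^{itf}\sqrt q|^2\le t^2s^2+\tfrac14E_\mu Q .
$$
By (A.3), $\sqrt q\to1$ in $L^2(\nu)$. Hence $|E_\nu e^{itf}|\ge0.9$ at $t=1/(4s)$, for large $n$.

Under $\nu$ the law of $f$ is log-concave. Let $\varsigma$ be its standard deviation. Such a law has a unimodal density bounded by $1/\varsigma$, and it satisfies $\nu(|f-E_\nu f|>u\varsigma)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5). The first fact gives $|E_\nu e^{itf}|\le2/(\varsigma t)$, so $\varsigma\le9s$. The second, with a union bound over at most $dn^2$ runs, shows that $|f-E_\nu f|\lesssim n^{-1/2}$ for all runs simultaneously, with $\nu$-probability tending to one.

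Since $d_{TV}(\mu,\nu)\to0$, the same bounds hold under $\mu$. Thus the true and imputed lengths of all runs differ by $\lesssim n^{-1/2}$. For the same reason, the draw from $\nu$ has range $\lesssim1$ with probability tending to one, and realized volatilities $1+O_P(n^{-1/2})$. Standardization therefore adds an error $\lesssim n^{-1/2}$. Passing from sample points to arbitrary points of $I$ adds an error $\lesssim1/n$. ∎

## B Lemmas

**Lemma B.1.** *Let $H$ be positive definite, and let $\nu$ have density proportional to $e^{-g^\top Hg/2}$ on the positive orthant. Put*
$$
\lambda_k(g)=\sum_{l\ne k}H_{kl}g_l,\qquad \Omega(g)=\tfrac14\operatorname{diag}\big((\lambda_k^+)^2\big).
$$
*If $f\in L^2(\nu)$ is continuously differentiable on the closed orthant, then*
$$
\operatorname{Var}_\nu f\le E_\nu\big[\nabla f^\top(H+\Omega)^{-1}\nabla f\big].
$$

*Proof.* It suffices to prove this for $\nu$ conditioned on a cube $\{0\le g_k\le m\text{ for all }k\}$ and then let $m\to\infty$. Write $\mathcal Lu=\sum_k\partial_k^2u-(Hg)^\top\nabla u$.

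Let $u$ be a cosine polynomial on the cube, so that $\partial_ku=0$ on the two faces normal to axis $k$. Two integrations by parts give Bochner's formula,
$$
E(\mathcal Lu)^2=E[\nabla u^\top H\nabla u]+\sum_{k,l}E(\partial_k\partial_lu)^2 .
$$
There are no boundary terms, because $\partial_lu$ and its tangential derivatives vanish on the faces normal to axis $l$.

Fix all variables except $g_k$. Let $p$ be the conditional density of $g_k$, and put $\varphi=\partial_ku$. Then $-p'/p\ge\lambda_k$, the value $\lambda_k$ does not depend on $g_k$, and $\varphi$ vanishes at both endpoints. Hence
$$
\lambda_k\int\varphi^2p\le-\int\varphi^2p'=2\int\varphi\varphi'p\le2\Big(\int\varphi^2p\Big)^{1/2}\Big(\int\varphi'^2p\Big)^{1/2}.
$$
It follows that $E(\partial_k^2u)^2\ge E[\Omega_{kk}(\partial_ku)^2]$, and so $E(\mathcal Lu)^2\ge E[\nabla u^\top(H+\Omega)\nabla u]$. For centred $f$ we obtain
$$
-2E[f\mathcal Lu]-E(\mathcal Lu)^2\le E\big[2\nabla f^\top\nabla u-\nabla u^\top(H+\Omega)\nabla u\big]\le E\big[\nabla f^\top(H+\Omega)^{-1}\nabla f\big].
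$$

By the Lax–Milgram theorem, the Neumann problem $-\mathcal Lu=f$ has a weak solution with square-integrable gradient. The ordinary Neumann Laplacian of this solution is then square integrable. Its cosine series therefore converges in $L^2$ together with two derivatives. Along the partial sums, the left side above tends to $Ef^2$. ∎

For the next two lemmas, partition each coordinate axis into *cells* of length $\varepsilon$. For a cell $\mathcal C$, let $z_{\mathcal C}$ be its midpoint and $n_{\mathcal C}$ the number of observations in it.

**Lemma B.2.** *For the Euler chain there is an event $G$, with $\Pr(G^c)\le n^{-16}$, on which the following hold for every coordinate and every gap $k$.*

*(a) $\|\hat\Sigma-\Sigma\|\lesssim\varepsilon$ and $\max_i|\delta_i|\le\Lambda^2\varepsilon$. Also $|x_j-x_i|\lesssim\varepsilon\sqrt{j-i}+\Delta(j-i)$ for $i<j\le n$.*

*(b) $|\sum_i\sigma_{ik}\zeta_i|\lesssim\sqrt{N_k}$, and*
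$$
\Big|\varepsilon\sum_i\chi_{i-1,k}\,\xi_i^a\Big|+\Big|\varepsilon\sum_i(\chi_{i-1,k}-\chi_{0k})\,\partial_a\bar b(x_{i-1})^\top P\xi_i\Big|\lesssim\sqrt T .
$$

*(c) $L_k\ge c\varepsilon N_k-\varepsilon\log^2n$ and $N_kg_k\lesssim\varepsilon$.*

*(d) If $\mathcal C$ contains the lower endpoint of gap $k$, then $n_{\mathcal C}\lesssim N_k$. Every visited cell satisfies $1+N(z_{\mathcal C})\lesssim n_{\mathcal C}$.*

*(e) $|\sum_i\sigma_{ik}\bar b(x_{i-1})|\lesssim1+\varepsilon N_k$.*

*Proof.* The path bounds in (a) are Gaussian tail bounds. Each product of signs in $\hat\Sigma$ has conditional mean $(2/\pi)\arcsin\Sigma_{aa'}+O(M\varepsilon)$. Azuma's inequality and $n^{-1/2}\le\varepsilon$ give the bound on $\hat\Sigma$.

Each $x_j^a$ has conditional density at most $1/\varepsilon\le\sqrt n$. Outside an event of probability $Cn^{-17}$, all gaps therefore exceed $n^{-20}$. It then suffices to treat levels $z$ in a fixed grid of mesh $n^{-20}$ within distance $n$ of $x_0^a$, augmented by the cell midpoints in that range. This grid has polynomial size. We show that each required bound fails at a given $z$ with probability at most $n^Ce^{-c\log^2n}$.

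We use the following fact. If $y_j\in[0,1]$ are adapted with conditional means $p_j$, then outside an event of probability $2e^{-u}$,
$$
\tfrac12\sum_{j\le r}p_j-u\le\sum_{j\le r}y_j\le2\sum_{j\le r}p_j+u\quad\text{for all }r. \tag{B.1}
$$
This holds because $\exp\sum(y_j-2p_j)$ and $\exp\sum(p_j/2-y_j)$ are supermartingales. We take $u=\log^2n$.

Condition on the past and on the event that step $i$ crosses $z$. Then $|\delta_i^a|/\varepsilon$ is a unit-variance normal variable, with mean in $[-1,1]$, conditioned to exceed a nonnegative number. The normal hazard rate is increasing. Consequently:

- $|\delta_i^a|\ge\varepsilon$ with probability at least $c$;
- for $0<t\le1$, we have $|x_i^a-z|<t\varepsilon$ with probability at least $ct$;
- $\zeta_i$ keeps its centred Gaussian law.

The third property and a union bound over the number of crossings give the first claim in (b). The other two sums in (b) are martingales with conditionally Gaussian increments and total conditional variance at most $CM^2T$.

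The first property and (B.1) give the bound on $L_k$. Next fix $r\ge C\log^2n$ and take $t=C\log^2n/r$. Crossings alternate in direction. By the second property, the first $r$ crossings include one landing within $t\varepsilon$ above $z$ and one landing within $t\varepsilon$ below $z$, except with the permitted probability. A union bound over $r$ gives $N_kg_k\lesssim\varepsilon$ when $N_k\ge C\log^2n$. For smaller $N_k$, use $g_k\le\max_i|\delta_i|$. This proves (c).

Every observation within $2\varepsilon$ of $z$ is followed by a crossing of $z$ with probability at least $c$. Apply (B.1) at the lowest grid level inside gap $k$, and use $N_k\ge1$, to get the first claim in (d). The second claim follows from (B.1) and the second property, with $z=z_{\mathcal C}$ and $t=1/2$.

For (e), continue the chain beyond time $n$. We claim that, from any state within $\Lambda^2\varepsilon$ of level $z$, the waiting time $\omega$ until the next crossing satisfies
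$$
\Pr(\omega>m)\lesssim m^{-1/2}+\varepsilon. \tag{B.2}
$$
Without drift, the gambler's ruin estimate bounds this probability by $C(1+\Lambda^2)m^{-1/2}$ (Lawler and Limic, 2010, Theorem 5.1.7). For $m\le1/(\Delta\Lambda^2)$, the likelihood ratio of $m$ steps with respect to the driftless walk has $L^{\log n}$ norm at most $\exp(Cm\Delta M^2\log n)\le C$. Hölder's inequality gives (B.2) for these $m$, since $m^{1/\log n}\le e$. Monotonicity gives it for larger $m$.

Let $\omega_j$ be the time between crossings $j$ and $j+1$. Put $y_j=\min(1,\varepsilon\sqrt{\omega_j})$ if crossing $j$ lands within $\Lambda^2\varepsilon$ of $z$, and $y_j=0$ otherwise. Integrating (B.2) gives $p_j\lesssim\varepsilon$. By (B.1),
$$
\sum_{j<N(z)}y_j\lesssim1+\varepsilon N(z).
$$
The nonzero $\sigma_i$ alternate in sign, so we may pair consecutive terms of the sum in (e). By (a) and the bounds on $\bar b$, the pair formed by crossings $j$ and $j+1$ has modulus $\lesssim y_j$. At most one term is unpaired, and it is bounded by $M$. This proves (e). ∎

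**Lemma B.3.** *$E[\varrho\,1_{G\cap G'}]\lesssim1$.*

*Proof.* It suffices to treat one coordinate. Group the gaps by the cell containing their lower endpoint. By Lemma B.2(d), on $G$,
$$
\sum_kN_k^{-2}\lesssim\sum_{\mathcal C\text{ visited}}\frac1{n_{\mathcal C}}\lesssim\sum_{\mathcal C\text{ visited}}\frac1{1+N(z_{\mathcal C})}.
$$
On $G'$, only cells within distance $M$ of $x_0^a$ occur. There are $\lesssim1/\varepsilon$ of them.

Let $\tau\le n$ be the first visit to such a cell, and put $m_{\mathcal C}=n-\tau+1$. Suppose that $G$ holds and $N(z_{\mathcal C})\le r$. Then at most $r+1$ successive waiting times for a crossing of $z_{\mathcal C}$, counted from $\tau$, add up to at least $m_{\mathcal C}$. Each of them starts within $\Lambda^2\varepsilon$ of that level.

By (B.2), each such waiting time, truncated at $m_{\mathcal C}$, has conditional mean $\lesssim\sqrt{m_{\mathcal C}}+\varepsilon m_{\mathcal C}$. Writing $\mathcal F_\tau$ for the past at time $\tau$, Markov's inequality gives
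$$
\Pr\big(G,\ N(z_{\mathcal C})\le r\mid\mathcal F_\tau\big)\lesssim(r+1)\big(m_{\mathcal C}^{-1/2}+\varepsilon\big).
$$
Divide by $(r+1)(r+2)$ and sum over $r$. The terms with $r>n$ contribute at most $1/n$, so
$$
E\Big[\frac{1_G}{1+N(z_{\mathcal C})}\Bigm|\mathcal F_\tau\Big]\lesssim m_{\mathcal C}^{-1/2}+\varepsilon .
$$

It remains to sum over the visited cells. The terms $\varepsilon$, and the terms with $m_{\mathcal C}>1/\Delta$, contribute $\lesssim1$ in total. On $G$, Lemma B.2(a) shows that $\lesssim\sqrt m$ cells are visited during the last $m$ steps, for each $m\le2/\Delta$. Each dyadic range of $m_{\mathcal C}$ therefore contributes $\lesssim1$, and there are $O(\log n)$ such ranges. Off $G$ the sum is at most $2(n+1)$, and $\Pr(G^c)\le n^{-16}$. ∎
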